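# The Limits of Testing Anonymity with Sampled Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well the capacity of a sampled channel matrix can serve as a test for perfect anonymity. Chatzikokolakis, Chothia and Guha compare this statistic with a $\chi^2$ distribution, and recommend a sample size $n$ much larger than the product of the numbers of inputs $I$ and outputs $J$. We find the false alarm probability of their test throughout that regime, assuming that $I\to\infty$ and that all output probabilities have order at least $1/J$. It tends to the nominal level if and only if $I^3=o(J)$ and $(IJ)^{3/2}=o(n)$, and it tends to one if $J=o(I^3)$. We then show that no change of threshold makes the statistic optimal. In the limit of small leaks, we find the number of samples that the best threshold needs, for all $I$ and $J$, up to constant factors independent of both. When $I=J$, a leak of $\varepsilon$ nats needs order $J^{13/8}(\log J)^{-3/8}/\varepsilon$ samples, whereas another test needs only $J^{3/2}(\log J)^{1/2}/\varepsilon$.

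## 1. Introduction

An anonymity protocol that is correct on paper may leak once it is implemented, so there is good reason to test the running code. Chatzikokolakis, Chothia and Guha [3] do this by treating the system as a channel from secrets to observations. They estimate the channel matrix from trial runs and compute its capacity with the Blahut-Arimoto algorithm. Because capacity is a maximum over all priors, the tester needs no model of the users' behaviour.

Sampling noise makes the computed capacity positive even when nothing leaks. To separate noise from leakage, the authors of [3] find the distribution of the estimated mutual information for a known prior, and apply it to the prior that the algorithm returns. That prior, however, has been fitted to the same noise.

The fitting has two effects. It raises the estimate, which causes false alarms. It also moves the prior onto the users whose samples happen to be noisiest, which makes the estimate more variable and can hide a user who really is exposed. A new threshold can repair the first effect. We prove that it cannot repair the second.

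The contributions of this paper are:

- Showing that the $\chi^2$ test of [3] has too many false alarms in the large sample limit whenever there are three or more inputs.
- Finding its false alarm probability when $I\to\infty$, $n/(IJ)\to\infty$ and the output probabilities have order at least $1/J$. The test breaks down when $I$ reaches $J^{1/3}$.
- Proving matching lower and upper bounds, in the limit of small leaks, on the samples needed by any test that thresholds the estimated capacity. There are four regimes, and the loss against an optimal test reaches order $J^{1/6}/\sqrt{\log J}$.

Section 2 covers background and related work, and Section 3 fixes the model. We treat false alarms in Section 4 and detection in Section 5. Section 6 applies the results to mixes and to the Dining Cryptographers, and Section 7 concludes. The appendix contains complete proofs.

## 2. Capacity and its estimation

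Logarithms are natural, $D$ is relative entropy and $|\cdot|$ is the Euclidean norm. For a channel $W$ with rows $W_x$ and a prior $q$, the mutual information is

$$\mathrm{MI}(q,W)=\sum_x q_xD(W_x\|qW).$$

The capacity is $C(W)=\max_q \mathrm{MI}(q,W)$. It vanishes exactly when all rows are equal, and we then call the system *perfect*.

**Enclosing balls.** For points $z_1,\dots,z_I$ in Euclidean space, put

$$\phi(q)=\sum_x q_x|z_x|^2-\Big|\sum_xq_xz_x\Big|^2=\sum_{x<y}q_xq_y|z_x-z_y|^2 .$$

By standard duality, the squared radius of their smallest enclosing ball is

$$F(z)=\min_c\max_x|z_x-c|^2=\max_q\phi(q),$$

and its centre is $\sum_x q_xz_x$ for a maximising prior $q$. The function $\sqrt F$ is a seminorm. The analogy between capacity and enclosing balls is well known (see e.g. [12]), as is the quadratic approximation for very noisy channels [6].

**Earlier work on estimation.** Tope and Morris [16] and Egger et al. [5] give finite sample confidence bounds for capacity. The bound of [5] has width $\sqrt{IJ/n}$ up to logarithms, which is much larger than the fluctuations of the estimate for a perfect system. Sutter, Sutter and Lygeros [15] find the first order limit of the capacity of a large random matrix. In their setting the uniform prior is optimal to first order. A test depends on the lower order gain from optimising the prior, and this gain is what we compute.

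For a uniform prior, the statistic of [3] is the classical likelihood ratio statistic for a contingency table. Its bias correction is due to Williams [17], and dimension thresholds for $\chi^2$ approximations of likelihood ratios go back to Portnoy [13]. Our condition $(IJ)^{3/2}=o(n)$ is of this familiar kind. The condition $I^3=o(J)$ comes from the maximisation and is unaffected by the sample size. To our knowledge, neither this condition nor the detection rates of Theorem 5.1 have appeared before.

## 3. System model and assumptions

A system has $I\ge2$ inputs and $J\ge2$ outputs. We run it $m$ times on each input, independently, so that $n=Im$, and write $\hat W$ for the matrix of relative frequencies. (The procedure in [3] draws inputs at random, while its proofs fix the row totals, as we do.) We assume that the Blahut-Arimoto algorithm is run to convergence. Figure 1 lists our notation.

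| Symbol | Meaning |
|---|---|
| $d$, $\nu$ | $J-1$ and $(I-1)(J-1)$ |
| $U$ | the uniform prior |
| $T=2nC(\hat W)$ | the statistic of [3] |
| $G=2n\,\mathrm{MI}(U,\hat W)$ | the same statistic without maximisation |
| $P_p$ | probability under the perfect system with all rows equal to $p$ |
| $g=(g_1,\dots,g_I)$ | independent standard Gaussian vectors in dimension $d$ |

*Figure 1. Quantities used in the analysis*

The *$\chi^2$ test* at level $\alpha$ reports a leak when $T$ exceeds $\chi^2_{\nu,1-\alpha}$, the $(1-\alpha)$-quantile of $\chi^2_\nu$. This is the first test in Section 6.2 of [3].

We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. Products and square roots of vectors indexed by outputs are taken entrywise. The next lemma describes systems close to a perfect one.

**Lemma 3.1:** Fix $I$ and $J$ and let $m\to\infty$. Suppose that

$$W^{(m)}_x=p^{(m)}+m^{-1/2}\sqrt{p^{(m)}}\,\mu_x^{(m)},$$

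where the distributions $p^{(m)}$ tend to a strictly positive $p$ and $\mu^{(m)}\to\mu$. Identify the orthogonal complement of $\sqrt p$ with $\mathbb R^d$. Then $2mC(W^{(m)})\to F(\mu)$, and $T/I$ converges in distribution to $F(\mu+g)$. For each fixed $q$, $2m\,\mathrm{MI}(q,\hat W)$ converges in distribution to $\phi(q)$ evaluated at $\mu+g$.

## 4. The distribution of the estimate for a perfect system

We begin with fixed alphabets.

**Theorem 4.1:** Fix $I$, $J$ and a strictly positive $p$. Under $P_p$, as $m\to\infty$, $T$ converges in distribution to $I\,F(g)$. This is $\chi^2_\nu$ when $I=2$. When $I\ge3$, we have $P(I\,F(g)>\tau)>P(\chi^2_\nu>\tau)$ for every $\tau>0$.

The limit does not depend on $p$, so correct thresholds can be tabulated. We next ask how wrong the $\chi^2$ threshold is when the alphabets grow with the sample size. Let $\Phi$ be the standard normal distribution function.

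**Theorem 4.2:** Fix $\alpha\in(0,1)$ and $c>0$. Consider any sequence of perfect systems with $I\to\infty$, $\min_jp_j\ge c/J$ and $n/(IJ)\to\infty$, where $J$ may be bounded or unbounded. Then

$$P_p\big(T>\chi^2_{\nu,1-\alpha}\big)=\Phi\big(\gamma+\beta-\Phi^{-1}(1-\alpha)\big)+o(1),$$

where

$$\gamma=\sqrt{\frac{I^3}{8J}},\qquad \beta=\frac{I^2\big(\sum_j1/p_j-1\big)}{6n\sqrt{2\nu}}\asymp\frac{(IJ)^{3/2}}{n}.$$

In particular, the false alarm probability tends to $\alpha$ if and only if $I^3=o(J)$ and $(IJ)^{3/2}=o(n)$.

*Proof Sketch:* The term $\beta$ is the Williams correction to $G$, measured in standard deviations. When $\beta$ and $\gamma$ are bounded, the best prior moves each weight by order $J^{-1/2}$, towards the rows with the largest sampling errors. This adds $(1+o_P(1))I^2/2$ to the statistic, against a standard deviation of $\sqrt{2\nu}$. The full proof is in Appendix 2.

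The proof also shows that $T-G=o_P(\sqrt\nu)$ whenever $\beta$ and $\gamma$ tend to zero. Under these assumptions, therefore, the $\chi^2$ threshold is right only where the maximisation has a negligible effect on the statistic.

## 5. Bounds on the detectable leakage

We now let the tester choose any threshold, even one that depends on $p$. Define

$$L=\log\big(e+I/\sqrt d\big),\qquad k=\min\{I,\sqrt{dL}\},\qquad \sigma=\sqrt{d/(kL)},$$

$$A=\sqrt{d\log I}+\log I,\qquad B=\min\{I\sigma,\sqrt{d\sigma}\},\qquad \Lambda=A+B .$$

Figure 2 gives the order of $\Lambda$, which follows by substitution.

| Number of inputs | Order of $\Lambda$ |
|---|---|
| $I\le J^{1/3}$ | $\sqrt{IJ}$ |
| $J^{1/3}\le I\le J^{1/2}$ | $J^{3/4}I^{-1/4}$ |
| $J^{1/2}\le I\le\exp(J^{1/7})$ | $J^{5/8}L^{-3/8}$ |
| $I\ge\exp(J^{1/7})$ | $\sqrt{J\log I}+\log I$ |

*Figure 2. A small leak $\varepsilon$ needs order $\Lambda/\varepsilon$ runs per input*

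**Theorem 5.1:** For each $\eta\in(0,1/2)$ there are constants $c_1,c_2>0$, depending only on $\eta$, such that the following hold for all $I,J\ge2$ and all strictly positive $p$. Limits are taken as $m\to\infty$ with $I$, $J$ and $p$ fixed.

(a) There are systems $W^{(m)}$, with all rows but one equal to $p$, such that $nC(W^{(m)})\to c_1I\Lambda$ and, for every sequence of thresholds $\tau_m$,

$$\limsup\big[P_{W^{(m)}}(T>\tau_m)-P_p(T>\tau_m)\big]\le\eta .$$

(b) Let $\tau$ be the $(1-\eta)$-quantile of $I\,F(g)$, so that $P_p(T>\tau)\to\eta$. For every sequence of systems with entries bounded away from zero and $\liminf nC(W^{(m)})\ge c_2I\Lambda$, we have $\liminf P_{W^{(m)}}(T>\tau)\ge1-\eta$.

*Proof Sketch:* In a perfect system the maximising prior spreads over about $k$ inputs, and $T/I$ fluctuates on the scale $\sigma$ in the regimes where $B$ dominates. Suppose one row is displaced by squared distance $\theta$ in the coordinates of Lemma 3.1. Once $\theta$ is large compared with $A$, this raises $T/I$ by order $\theta/I+\theta^2/d$. That exceeds $\sigma$ when $\theta$ exceeds $B$. A symmetry argument shows that a single displaced row is the hardest case, up to a constant factor. Appendices 3 to 5 give the details.

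Part (a) also limits bias corrections. Consider any estimate that is a non-decreasing function of $C(\hat W)$, such as $\max(0,C(\hat W)-\nu/2n)$ from [3]. The event that it exceeds $c_1I\Lambda/(2n)$ is a threshold event for $T$. So, on one of the two systems in (a), the estimate errs by at least $c_1I\Lambda/(3n)$ with probability at least $(1-\eta)/2-o(1)$.

To see that the loss is due to the statistic, we compare it with a simple alternative.

**A test on pairs of inputs.**

1) For each pair $x<y$, compute $4m\,\mathrm{MI}(U_{xy},\hat W)$, where $U_{xy}$ is uniform on $\{x,y\}$.
2) Report a leak if any of these values exceeds the $\big(1-\eta/\binom I2\big)$-quantile of $\chi^2_d$.

**Lemma 5.1:** In the setting of Theorem 5.1, the test on pairs has limiting false alarm probability at most $\eta$, and has the detection guarantee in (b) with $A$ in place of $\Lambda$. Conversely, for any sequence of tests there are systems with $nC(W^{(m)})\to c_1IA$ on which the probability of reporting a leak exceeds that under $P_p$ by at most $\eta+o(1)$.

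This benchmark uses standard arguments for detecting a signal in one of many channels (see Ingster and Lepski [8]). The price of using the estimated capacity is thus the ratio $\Lambda/A$. For a given $J$, its largest order is $J^{1/6}/\sqrt{\log J}$, reached at $I\asymp J^{1/3}$. The ratio is bounded when $I$ is bounded and when $\log I\ge J^{1/7}$.

## 6. Application to mixes and the Dining Cryptographers

**A binary observation.** Take 100 users and two outputs of positive probability. By Theorem 4.1, $T$ converges to $25$ times the squared range of 100 standard normal variables. The 95% point of $\chi^2_{99}$ is below $125$, so passing the test requires a range below $2.24$. This forces the maximum below $1.12$ or the minimum above $-1.12$. A perfect system therefore passes with limiting probability at most $2\Phi(1.12)^{100}<2\cdot10^{-6}$.

**Mixes.** The Mixminion experiment in [3] takes the arrival and departure orders of three messages as input and output. For an ideal mix of $N$ messages, $I=J=N!$ and $p$ is uniform. By Theorem 4.2, if $N\to\infty$ and $n/(N!)^2\to\infty$, the test reports a leak with probability tending to one.

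With a corrected threshold, detecting every small leak $\varepsilon$ takes order $J^{13/8}(\log J)^{-3/8}/\varepsilon$ runs. The test on pairs takes order $J^{3/2}(\log J)^{1/2}/\varepsilon$. These results give no reason to doubt the finding in [3] that the tested node showed no evidence of leakage, since the calibration error we identify is towards false alarms.

**Dining Cryptographers.** With $N$ cryptographers and fair coins, $I=N$ and $J=2^{N-1}$, so $\gamma\to0$. Here the $\chi^2$ threshold is asymptotically correct, provided that $(IJ)^{3/2}=o(n)$.

## 7. Conclusion

Maximising over priors defines the right worst case measure of anonymity, but it is costly to do on sampled data. Under the assumptions of Theorem 4.2, it invalidates the $\chi^2$ threshold unless the outputs greatly outnumber the cube of the inputs. For small leaks it can also be polynomially less efficient than comparing inputs in pairs, whatever threshold is used.

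The constants in Theorem 5.1 are uniform in the alphabets, but we have not bounded how large $m$ must be for its limit to apply. We have also not analysed the second, variance based test of [3], or the effect of stopping the Blahut-Arimoto algorithm early. These are natural subjects for further work.

## Appendix

When proving a limit we pass freely to subsequences, so each ratio of parameters may be assumed to converge in $[0,\infty]$. We use the following standard facts.

- For $s>0$, $P(\chi^2_d\ge d+2\sqrt{ds}+2s)\le e^{-s}$ and $P(\chi^2_d\le d-2\sqrt{ds})\le e^{-s}$ [10].
- If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $Ee^{\langle u,v\rangle}\le e^{|v|^2/(2d)}$.
- For $N\le d$, all singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt N+s$ of $\sqrt d$, with probability at least $1-2e^{-s^2/2}$ [4].

### 1. Proofs of Lemma 3.1 and Theorem 4.1

*Proof of Lemma 3.1:* For positive distributions $a$ and $b$, Taylor's theorem gives $2D(a\|b)=\sum_j(a_j-b_j)^2/\zeta_j$, with $\zeta_j$ between $a_j$ and $b_j$. So if all the ratios $a_j/p_j$ and $b_j/p_j$ lie within $\kappa\le1/2$ of one, then

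$$2D(a\|b)=(1+O(\kappa))\sum_j(a_j-b_j)^2/p_j. \tag{1}$$

If the rows of a matrix $V$ satisfy this condition, then $2m\,\mathrm{MI}(q,V)=(1+O(\kappa))\phi(q)$ uniformly in $q$, where $\phi$ is evaluated at the points $\sqrt m(V_x-p)/\sqrt p$.

Apply this with $p^{(m)}$ in place of $p$. For $V=W^{(m)}$ the points converge to $\mu$. For $V=\hat W$ they converge in distribution to $\mu+g$, by the central limit theorem. Continuity of $\phi$ and $F$ finishes the proof. □

The limit laws of $T$ have no atoms, because the level sets of a non-zero seminorm have Lebesgue measure zero. Their distribution functions therefore converge uniformly.

*Proof of Theorem 4.1:* Take $\mu=0$ in Lemma 3.1. We have

$$I\,F(g)\ge I\phi(U)=\sum_x|g_x-\bar g|^2\sim\chi^2_\nu,$$

with equality when $I=2$. For $I\ge3$ and $v\neq0$, the configuration $(v,0,\dots,0)$ has $\phi(U)=(I-1)|v|^2/I^2<|v|^2/4=F$. By scaling $v$, the open set $\{I\phi(U)<\tau<I\,F\}$ is non-empty, so it has positive probability. □

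### 2. Proof of Theorem 4.2

Put $\lambda_j=mp_j$ and $S=\sum_j1/p_j\asymp J^2$, and note that $\min_j\lambda_j\to\infty$. Let $R=U\hat W$ be the pooled output distribution, and define

$$z_x=\sqrt m(\hat W_x-p)/\sqrt p,\qquad X_x=|z_x|^2,\qquad Y_x=2mD(\hat W_x\|p).$$

The $z_x$ are independent and centred, and their covariance matrix is a projection of rank $d$. Let $Z$ be the matrix with columns $z_x$. We drop the index $x$ for a generic row.

**Step 1: the statistic $G$.** Let $u_j=\hat W_{xj}/p_j-1$ and $\psi(u)=2(1+u)\log(1+u)-2u-u^2$. Then $Y-X=\sum_j\lambda_j\psi(u_j)$. On $[-1,\infty)$ the function $\psi$ is non-increasing, and

$$\psi(u)=O(|u|^3),\qquad \psi(u)=-u^3/3+u^4/6+O(|u|^5).$$

The binomial moments are

$$Eu_j^3=\frac{(1-p_j)(1-2p_j)}{\lambda_j^2},\qquad Eu_j^4=\frac{3(1-p_j)^2}{\lambda_j^2}+O(\lambda_j^{-3}),\qquad Eu_j^6=O(\lambda_j^{-3}).$$

They give $\lambda_jE\psi(u_j)=(1-p_j^2)/(6\lambda_j)+O(\lambda_j^{-3/2})$. Since $EX=d$, summing over $j$ gives

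$$EY=d+(1+o(1))\frac{S-1}{6m}.$$

Non-increasing functions of distinct multinomial counts have non-positive covariance [9]. Hence

$$\mathrm{Var}(Y-X)\le\sum_j\lambda_j^2E\psi(u_j)^2=O(S/m)=o(d).$$

Also $\mathrm{Var}\,X=2d+(S-J^2-2J+2)/m$ [7], so $\mathrm{Var}\,Y=(2+o(1))d$. Corollary 1.9 of [1] gives $\|Y-EY\|_4\le48(2\sqrt J+4)=O(\sqrt d)$. Thus $\sum_xY_x$ satisfies Lyapunov's condition.

Now $G=\sum_xY_x-2nD(R\|p)$. The last term is a copy of $Y$ with $n$ in place of $m$, so it equals $d+O(S/n)+O_P(\sqrt d)$. Therefore

$$\frac{G-\nu}{\sqrt{2\nu}}=(1+o(1))\beta+\mathcal N, \tag{2}$$

where $\mathcal N$ converges in distribution to a standard normal variable. The threshold is $\nu+(\Phi^{-1}(1-\alpha)+o(1))\sqrt{2\nu}$. As $T\ge G$, the theorem follows if $\beta\to\infty$. From now on we assume that $\beta$ is bounded.

**Step 2: the gain from maximising.** Each $\lambda_j$ now has order at least $\sqrt{IJ}$. By Chernoff's bound, with probability tending to one, all the ratios $\hat W_{xj}/p_j$ lie within $(IJ)^{-1/8}$ of one.

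We use the identities

$$\mathrm{MI}(q,\hat W)=\sum_xq_xD(\hat W_x\|R)-D(q\hat W\|R),$$

$$2mD(\hat W_x\|R)=Y_x-\ell_x-2mD(R\|p),\qquad \ell_x=2m\sum_j(\hat W_{xj}-R_j)\log(R_j/p_j).$$

Write $q=U+\delta$ and $a_x=Y_x-\bar Y-\ell_x$, where a bar denotes the average over $x$. Note that $\sum_xa_x=0$. By (1),

$$\frac{T-G}{I}=\max_\delta\big\{a\cdot\delta-(1+o_P(1))|Z\delta|^2\big\}. \tag{3}$$

The maximum is over $\sum_x\delta_x=0$ and $\delta_x\ge-1/I$, and the $o_P(1)$ is uniform in $\delta$.

Given $R$, each row is a sample of size $m$, without replacement, from the pooled outputs. So $E[\ell_x^2\mid R]\le4m\sum_jR_j\log^2(R_j/p_j)$. When all $R_j/p_j$ are close to one, this is at most a constant times $m\sum_j(R_j-p_j)^2/p_j$, which has mean $d/I$. Hence $|\ell|^2=O_P(d)$. Together with the moments of $Y$, this gives

$$|a|^2=(2+o_P(1))Id,\qquad \max_x|a_x|=O_P(I^{1/4}\sqrt d).$$

**Step 3: bounded $\gamma$.** For $x\ne y$ we have $E\langle z_x,z_y\rangle^2=d$. So the squared Frobenius norm of $Z^\top Z-d\,\mathrm{Id}$ has mean $O(I^2d)=o(d^2)$. Thus $|Z\delta|^2=(1+o_P(1))d|\delta|^2$ uniformly in $\delta$, and (3) is at most $(1+o_P(1))|a|^2/(4d)$.

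The choice $\delta=a/(2d)$ attains this value asymptotically. It is feasible with probability tending to one, since $I^{1/4}/\sqrt d=o(1/I)$. Therefore $T-G=(1+o_P(1))I^2/2$, which means that $(T-G)/\sqrt{2\nu}=\gamma+o_P(1)$. Combining this with (2) proves the claim.

**Step 4: $\gamma\to\infty$.** Fix $K>0$. Let $s_x$ be the indicator of $Y_x>EY$, and take $\delta_x=KI^{-3/2}(s_x-\bar s)$. This is feasible once $I\ge K^2$.

The second and fourth moments of $Y$ and Hölder's inequality give $E(Y-EY)_+\ge c'\sqrt d$ for an absolute constant $c'>0$. The law of large numbers and $|\ell|=O_P(\sqrt d)$ then give

$$a\cdot\delta\ge(c'K-o_P(1))\sqrt{d/I}.$$

For every unit vector $v$ we have $E[s_x\langle z_x,v\rangle]\le1$ by Cauchy-Schwarz, so $|E[s_xz_x]|\le1$. Consequently $E|\sum_xs_xz_x|^2\le Id+I^2$, while $E|\sum_xz_x|^2=Id$. It follows that

$$|Z\delta|^2=O_P(d/I^2+1/I)=o_P(\sqrt{d/I}).$$

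By (3), $T-G\ge(c'K-o_P(1))\sqrt{Id}$. Since $K$ is arbitrary, (2) shows that the false alarm probability tends to one. □

### 3. An expansion with one displaced point

Write $F_\theta=F(g_1+v,g_2,\dots,g_I)$, where $|v|^2=\theta$. Its law does not depend on the direction of $v$.

Throughout this section **we assume that $I\to\infty$ and $\log I=o(d)$**. Then $k\to\infty$, $k=o(d)$ and $A=o(d)$. Put $h=d/k$. For $\xi\sim\chi^2_d$, define the number $t$ by $I\,E(\xi-t)_+=2d$. Let

$$w_x^0=\frac{(|g_x|^2-t)_+}{2d},\qquad V=d\sum_x(w_x^0)^2 .$$

Thus $Ew_x^0=1/I$.

**Lemma A.1:**

(a) $d-2d/I\le t\le d+4A$. If $I=o(\sqrt d)$, then $d-t=(2+o(1))d/I$.

(b) $EV=O(h)$, $\;I\,P(\xi\ge t-h)=O(k)$, and $I\,\mathrm{Var}\,w_1^0=O(\min\{1/k,1/h\})$.

(c) $\mathrm{Var}\,V\asymp\sigma^2$, and $V$ is asymptotically normal after standardisation.

*Proof:* We have $d-t\le E(\xi-t)_+\le(d-t)_++\sqrt{2d}$. This gives the lower bound in (a) and its last statement. Also $P(\xi\ge d+4A)\le I^{-2}$, so Cauchy-Schwarz gives $E(\xi-d-4A)_+\le\sqrt{2d}/I<2d/I$. This gives the upper bound. For (b) and (c) there are two cases.

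*Case $I=o(\sqrt d)$.* Here $k=I$ and $L\to1$, and (b) follows from $\mathrm{Var}\,w_1^0\le1/(2d)$. For $a>0$ and all real $y$,

$$|(a+y)_+^2-a^2-2ay|\le y^2.$$

Taking $a=d-t$, we see that $V$ is the sum of a constant, the term $\frac{a}{2d}\sum_x(|g_x|^2-d)$, and a remainder of variance $O(I)=o(\sigma^2)$. The middle term is asymptotically normal with variance $(2+o(1))\sigma^2$.

*Case $I/\sqrt d$ bounded below.* Here $k\asymp\sqrt{dL}$. Write $t=d+y\sqrt d$. By (a), $y$ is bounded below and $y=o(\sqrt d)$. Let $f$ be the density of $\xi$, and put $\rho=\sqrt d/(1+|y|)$. Stirling's formula gives

$$f(t)\asymp d^{-1/2}e^{-(1/4+o(1))y^2}.$$

Since $-f'(b)/f(b)=(b-d+2)/(2b)$, we have, uniformly for bounded $s$,

$$-\rho\,\frac{f'}{f}(t+s\rho)=\frac{y}{2(1+|y|)}+\frac{s}{2(1+|y|)^2}+o(1).$$

The right side is bounded for bounded $s$, and exceeds a positive constant at some fixed $s=s_0$. As $f$ is log-concave, $f(t+s\rho)/f(t)$ is therefore of order one on bounded intervals and decays exponentially beyond $s_0$. So, for fixed $i\geq 1$ and $K$,

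$$E(\xi-t)_+^i\asymp f(t)\rho^{i+1},\qquad P(\xi\ge t-K\rho)=O(f(t)\rho).$$

For $i=1$, the definition of $t$ gives $I/\sqrt d\asymp(1+|y|)^2e^{(1/4+o(1))y^2}$. Hence $L\asymp(1+|y|)^2$, $\rho\asymp h$ and $If(t)\rho\asymp k$. It follows that

$$I\,E(w_1^0)^i\asymp k^{1-i}.$$

Since $h=O(k)$, this proves (b).

The probability $P(w_1^0=0)$ is bounded below, because $y$ is. By Cauchy-Schwarz, $\mathrm{Var}((w_1^0)^2)\asymp E(w_1^0)^4$. Hence $\mathrm{Var}\,V\asymp d^2/k^3\asymp\sigma^2$. The fourth moment Lyapunov ratio is $O(k^{-7}/k^{-6})=o(1)$, which proves (c). □

Now let $z_1=g_1+v$ and $z_x=g_x$ for $x\ge2$. Put $\xi_x=|z_x|^2$ and $w_x=(\xi_x-t)_+/(2d)$. We have

$$\xi_1=|g_1|^2+\Delta,\qquad \Delta=\theta+O_P(\sqrt\theta). \tag{4}$$

**Lemma A.2:** Suppose that $\theta=o(d)$, that $\omega\ge\sigma+\theta/I+\theta^2/d$, and that $\omega/\log I\to\infty$. Then

$$F_\theta=t+d|w|^2+o_P(\omega).$$

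*Proof:* Choose the direction of $v$ uniformly at random. The directions of the $z_x$ are then independent and uniform, and independent of the $\xi_x$. By (4) and the $\chi^2$ tail bounds,

$$\max_{x\ge2}|\xi_x-d|=O_P(\sqrt{d\log I}),\qquad \xi_1-d=\theta+O_P(\sqrt d).$$

In particular, all the $\xi_x$ are $(1+o_P(1))d$, uniformly in $x$.

Put $s=\sum_xw_x$. We have $|w_1-w_1^0|=O_P((\theta+1)/d)$, so Lemma A.1(b) gives

$$d|w|^2=O_P(h+\omega),\qquad (s-1)^2=O_P\big(\min\{1/k,1/h\}+(\theta+1)^2/d^2\big).$$

Hence $s=1+o_P(1)$ and $d|w|^2(s-1)^2=o_P(\omega)$.

Let $Z$ have columns $z_x$, and put $c_0=Zw$. Define

$$r_x=\langle z_x,c_0\rangle-dw_x=(\xi_x-d)w_x+r_x',\qquad r'_x=\sum_{y\ne x}w_y\langle z_x,z_y\rangle .$$

Then $|c_0|^2=d|w|^2+w\cdot r$. Given the norms, $w\cdot r'$ has mean zero and variance $O_P(d|w|^4)$. Therefore

$$|w\cdot r|\le O_P(\sqrt{d\log I})\,|w|^2+\theta w_1^2=o_P(\omega). \tag{5}$$

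To justify the last step, note that $|w|^2=O_P(1/k+\omega/d)$ and $w_1=O_P(1/I+(\theta+1)/d)$. Moreover, $\sqrt{d\log I}/k$ is $o(\sigma)$ if $k=I$, and is at most $\sqrt{\log I}$ otherwise.

*Lower bound.* The prior $w/s$ gives

$$\phi(w/s)=t+d|w|^2\big(1-(1-1/s)^2\big)-\frac{w\cdot r}{s^2}=t+d|w|^2+o_P(\omega). \tag{6}$$

*Upper bound when $h=O(\omega)$.* We use $c_0$ as a centre. Since $\xi_x-2dw_x=\min\{\xi_x,t\}$,

$$F_\theta\le\max_x|z_x-c_0|^2\le t+|c_0|^2+2\max_x(-r_x).$$

Given the norms and $z_x$, the variable $r_x'$ is sub-Gaussian with variance parameter $\sum_{y\neq x}w_y^2\xi_x\xi_y/d$. Also $-r_x\le(d-\xi_x)_+w_x+|r_x'|$. A union bound gives

$$\max_x(-r_x)\le O_P(\sqrt{d\log I}\,|w|)=O_P(\sqrt{\omega\log I})=o_P(\omega).$$

With (5), this is the required bound.

*Upper bound when $\omega=o(h)$.* Let $\mathcal S=\{x:\xi_x\ge t-h\}$. This set depends only on the norms and contains the support of $w$. By Lemma A.1(b), it has $O_P(k)=o_P(d)$ elements.

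The singular value bound remains valid up to factors $1+o_P(1)$ after the columns are rescaled to have norms $\sqrt{\xi_x}$. So, with probability tending to one, $|Z\delta|^2\ge d|\delta|^2/2$ for all $\delta$ supported on $\mathcal S$.

Given the norms, $E(r_x')^2=\sum_{y\ne x}w_y^2\xi_x\xi_y/d$, and here $|w|^2=O_P(1/k)$. Writing $r_{\mathcal S}$ for the restriction of $r$ to $\mathcal S$, we obtain

$$|r_{\mathcal S}|^2/d=O_P\big(|w|^2\log I+\theta^2w_1^2/d+k|w|^2\big)=o_P(\omega).$$

Expanding $|Zq|^2$ about $c_0$ gives, for every prior $q$,

$$\phi(q)=\sum_xq_x\min\{\xi_x,t\}+d|w|^2-w\cdot r-2(q-w)\cdot r-|Z(q-w)|^2 .$$

Let $q$ be optimal among priors supported on $\mathcal S$. Then $F_{\mathcal S}=\phi(q)$ and $c_{\mathcal S}=Zq$ are the squared radius and centre of the smallest ball containing the points in $\mathcal S$. We have

$$2|(q-w)\cdot r|\le\tfrac12|Z(q-w)|^2+4|r_{\mathcal S}|^2/d,$$

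and hence

$$F_{\mathcal S}\le t+d|w|^2+o_P(\omega)-\tfrac12|c_{\mathcal S}-c_0|^2 .$$

The prior in (6) is supported on $\mathcal S$. Comparing the two bounds gives

$$F_{\mathcal S}=t+d|w|^2+o_P(\omega),\qquad |c_{\mathcal S}-c_0|^2=o_P(\omega).$$

Thus $|c_{\mathcal S}|^2=d|w|^2+o_P(h)=O_P(h)$.

It remains to show that this ball contains the other points. Given the norms, their directions are independent of $c_{\mathcal S}$. So

$$\max_{x\notin\mathcal S}|\langle z_x,c_{\mathcal S}\rangle|=O_P(\sqrt{h\log I})=o_P(h),$$

and therefore

$$\max_{x\notin\mathcal S}|z_x-c_{\mathcal S}|^2\le t-h+d|w|^2+o_P(h).$$

With probability tending to one this is less than $F_{\mathcal S}$, and then $F_\theta=F_{\mathcal S}$. □

### 4. The detection threshold for Gaussian points

In this section $I\ge2$ and $d\ge1$ are unrestricted. The first lemma is an instance of the symmetrisation arguments of [2] and [11].

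**Lemma A.3:** For every $\tau$, the probability $P(F_\theta>\tau)$ is non-decreasing in $\theta$. For every configuration $\mu$ and every $\theta\le F(\mu)$, we have $P(F(\mu+g)>\tau)\ge P(F_\theta>\tau)$.

*Proof:* The function $\Psi(\mu)=P(F(\mu+g)\le\tau)$ is a convolution of log-concave functions, and so is log-concave [14]. It is even, so it is non-increasing along rays from zero. This proves the first claim.

The function $\Psi$ is also unchanged by permuting the points or by translating them together. Choose $x$ with $|\mu_x-\bar\mu|^2\ge F(\mu)$. Averaging $\mu$ over the permutations that fix $x$ cannot decrease $\Psi$. Up to translation and relabelling, the average is $(v,0,\dots,0)$ with $|v|=\frac{I}{I-1}|\mu_x-\bar\mu|$. The second claim now follows from the first. □

**Lemma A.4:** Along any sequence of triples $(I,d,\theta)$:

(a) if $\theta/\Lambda\to0$, then $\sup_\tau|P(F_\theta>\tau)-P(F_0>\tau)|\to0$;

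(b) if $\theta/\Lambda\to\infty$, there are thresholds $\tau$ with $P(F_0>\tau)\to0$ and $P(F_\theta>\tau)\to1$.

*Proof of (a):* First suppose that $\theta=\kappa A$ with $\kappa\le1/4$. Choose the displaced point and its direction uniformly at random, which does not change the law of $F_\theta$. For independent uniform unit vectors $u$ and $u'$, the $\chi^2$ divergence of this mixture from the law of $g$ is

$$\frac{Ee^{\theta\langle u,u'\rangle}-1}{I}\le\frac{e^{\min\{\theta^2/(2d),\,\theta\}}-1}{I}\le\frac{I^{2\kappa}-1}{I}\le2\kappa. \tag{7}$$

The middle inequality holds because either $\theta\le2\kappa\sqrt{d\log I}$ or $\theta\le2\kappa\log I$. The total variation distance is thus at most $\sqrt\kappa$, which settles the case $\theta=o(A)$.

Otherwise we may assume that $A=o(B)$ and $\theta=o(B)$. Since $A^2\ge d\log I$ and $B^2\le d\sigma$, we have $\log I=o(\sigma)$. Since $\sigma\le\sqrt d$, we also have $\log I=o(d)$ and $\theta=o(d)$. Finally, $B\le I\sqrt d$ forces $I\to\infty$.

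The condition $\theta=o(B)$ says that $\theta/I+\theta^2/d=o(\sigma)$. So Lemma A.2 applies to both $F_0$ and $F_\theta$, with $\omega=2\sigma$. By (4) and $Ew_1^0=1/I$,

$$d|w|^2-V=O_P\big((\theta+1)/I+(\theta+1)^2/d\big)=o_P(\sigma).$$

Both variables therefore equal $t+V+o_P(\sigma)$. By Lemma A.1(c), they have the same normal limit under the same standardisation, and (a) follows.

*Proof of (b):* There are three cases.

*Case $I$ bounded.* Here $\theta/\sqrt d\to\infty$. The pairwise formula for $\phi$ gives

$$F_0\le\tfrac12(1-1/I)\max_{x,y}|g_x-g_y|^2=(1-1/I)d+O_P(\sqrt d).$$

On the other hand,

$$F_\theta\ge\phi(U)=(1-1/I)(d+\theta/I)+O_P(\sqrt d+\sqrt\theta).$$

These bounds separate the two laws.

*Case $d=O(\log I)$.* Here $F_0\le\max_x|g_x|^2=O_P(\log I)=o_P(\theta)$, whereas $F_\theta\ge|z_1-z_2|^2/4=(1/4+o_P(1))\theta$.

*Case $I\to\infty$ and $\log I=o(d)$.* Here $\Lambda=o(d)$. By Lemma A.3, we may reduce $\theta$ so that $\theta=o(d)$ while still $\theta/\Lambda\to\infty$. Put

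$$\omega=\sigma+\theta/I+\theta^2/d.$$

Then $\sigma=o(\omega)$ because $\theta/B\to\infty$, and $\log I=o(\omega)$ because $\theta/A\to\infty$. With $a=|g_1|^2-t$, Lemmas A.1 and A.2 give

$$F_0=t+EV+o_P(\omega),\qquad F_\theta=t+EV+\frac{(a+\Delta)_+^2-a_+^2}{4d}+o_P(\omega).$$

By Lemma A.1(a), the negative part of $a$ is $O_P(A)=o_P(\theta)$. So the fraction is at least

$$(1-o_P(1))\,\frac{2a_+\theta+\theta^2}{4d}.$$

If $\theta\ge d/I$, this is at least $(1/8-o_P(1))\omega$. If $\theta<d/I$, then $I=o(\sqrt d)$, because $\theta/\sqrt d\to\infty$. In that case $a=(2+o_P(1))d/I$, and the same bound holds. The threshold $t+EV+\omega/16$ has the required properties. □

### 5. Proofs of Theorem 5.1 and Lemma 5.1

*Proof of Theorem 5.1:* Lemma A.4 holds along every sequence. Arguing by contradiction, we therefore obtain constants $c_1$ and $c_2$, depending only on $\eta$, with the following properties for all $I$ and $d$.

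- If $\theta\le8c_1\Lambda$, the distribution functions of $F_\theta$ and $F_0$ differ by at most $\eta$.
- If $\theta\ge2c_2\Lambda$, then $F_\theta$ exceeds the $(1-\eta)$-quantile of $F_0$ with probability at least $1-\eta$.

For (a), let $\theta=8c_1\Lambda$, and let $u$ be a unit vector orthogonal to $\sqrt p$. Take

$$W_1^{(m)}=p+\sqrt{\theta/m}\,\sqrt p\,u,\qquad W_x^{(m)}=p\quad(x\ge2). \tag{8}$$

This is a channel for all large $m$. By Lemma 3.1, $nC(W^{(m)})\to I\theta/8=c_1I\Lambda$, and $T/I$ converges in distribution to $F_\theta$. Under $P_p$ it converges to $F_0$. The distribution functions converge uniformly, so (a) follows.

For (b), pass to a subsequence on which $mC(W^{(m)})$ is bounded or tends to infinity.

If it is bounded, Pinsker's inequality shows that the rows lie within $O(m^{-1/2})$ of each other. On a further subsequence, Lemma 3.1 applies with $p^{(m)}=W_1^{(m)}$, and $F(\mu)\ge2c_2\Lambda$. Lemma A.3 and the second property above give the result.

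If it tends to infinity, we use the bound

$$C(W)\le\max_xD(W_x\|W_1)\le\max_x\sum_j\frac{(W_{xj}-W_{1j})^2}{W_{1j}}.$$

Since the entries are bounded away from zero, $\sqrt m\max_x|W^{(m)}_x-W^{(m)}_1|\to\infty$. The same holds in probability for $\hat W$. By Pinsker's inequality, $T\to\infty$ in probability. □

*Proof of Lemma 5.1:* By Lemma 3.1, the statistic for the pair $x,y$ converges to a non-central $\chi^2_d$ variable with parameter $b=|\mu_x-\mu_y|^2/2$. This variable has mean $d+b$ and variance $2d+4b$.

For a perfect system $b=0$, and the union bound controls the false alarms. The threshold is at most $d+O(A)$, with a constant depending only on $\eta$. If $F(\mu)\ge2c_2A$, then some pair has $b\ge c_2A$. As $\sqrt d=O(A)$, Chebyshev's inequality gives detection once $c_2$ is large enough. The case $mC(W^{(m)})\to\infty$ is handled as above.

For the converse, use (8) with $\theta=8c_1A$, and choose the displaced row and the vector $u$ uniformly at random. The $\chi^2$ divergence of the law of the samples from $P_p$ is

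$$\frac{E\big(1+\theta\langle u,u'\rangle/m\big)^m-1}{I}.$$

For large $m$, this is at most the left side of (7). Decreasing $c_1$ if necessary, the total variation distance is at most $\eta$. So, for any test, some system in the mixture is reported as leaking with probability at most $\eta$ above that under $P_p$. By (1), $nC(W^{(m)})\to c_1IA$ uniformly over the mixture. □
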